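\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newcommand{\NC}{\mathrm{NC}}
\newcommand{\AC}{\mathrm{AC}}
\newcommand{\ask}{\mathsf{ask}}
\newcommand{\zoom}{\mathsf{zoom}}
\newcommand{\update}{\mathsf{update}}

\title{Parallel computation by doubling a line of nubots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Chen, Xin and Woods that nubots decide every language in logspace-uniform $\NC$ in polylogarithmic expected time, with polynomial space and a constant number of monomer states. The original proof lays out a circuit in the plane and routes its wires by parallel sorting. Ours keeps truth tables on a line, and moves their entries by doubling the line beside a rigid copy of itself. The bounds improve as well. For $i\ge1$, every language in logspace-uniform $\NC^i$, or even $\AC^i$, is decided in expected time $O(\log^{i+2}n)$, in place of $O(\log^{i+3}n)$, within three rows of the grid.
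\end{abstract}

\section{Introduction}

A filament that grows only at its tip grows slowly. If instead all of its cells divide at once, it doubles in one generation, and many small pushes add up to carry its far end a long way. The \emph{nubot} model of Woods, Chen, Goodfriend, Dabby, Winfree and Yin~\cite{nubots} captures this effect by adding rigid-body movement to an asynchronous cellular automaton. How much of this movement does a fast parallel computer need? We show that the stretching of a single filament, suitably synchronized, is enough.

\subsection{Previous work on computing with movement}

Nubots were first used to build shapes and patterns in polylogarithmic time~\cite{nubots}. Chen, Xin and Woods~\cite{CXW} then proved that, for $i\geq 1$, they decide each language in $\NC^i$ in expected time $O(\log^{i+3}n)$, with polynomial space and $O(1)$ states. That proof develops nubot algorithms for line growth, sorting, two-dimensional function evaluation and matrix multiplication. It uses them to generate a circuit, which it then unfolds in the plane and evaluates. We know of no other proof.

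Our mechanical ingredients are adapted from this literature. Monomer insertion, and synchronization by shifting a row, are from~\cite{nubots}; our version of the latter is close to that of~\cite{agitation}. Broadcasting a bit by a choice of motion, and letting adjacent lines of different lengths read each other, appear in~\cite{CXW}. Cellular automata that create and delete cells are studied by Modanese and Worsch~\cite{MW}.

The computational ingredients are classical. Our communication pattern is the de Bruijn form of Stone's perfect shuffle~\cite{Stone}. Computing on whole truth tables follows the vector machines of Pratt and Stockmeyer~\cite{PS}. We also use Immerman's view of parallel time as iteration of a first-order formula~\cite{Immerman}, relations recognised by finite automata as in~\cite{KN}, and Savitch's recurrence for reachability~\cite{Savitch}, which~\cite{CXW} uses in matrix form. We prove what we need of all of these.

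\subsection{Main result}

\begin{thm}\label{thm:main}
Let $i\ge1$ and let $L$ be in logspace-uniform $\AC^i$. There is a finite set of nubot rules that decides $L$, on inputs of every length $n\geq1$, in expected time $O(\log^{i+2}n)$, space $n^{O(1)}\times3$ and $O(1)$ states.
\end{thm}

Since $\NC^i\subseteq\AC^i$, this contains both assertions of the main theorem of~\cite{CXW}, in the same model.

\subsection{Proof overview and paper structure}

Keep a rigid copy of a line while the line itself doubles. Depending on which end of the copy is pinned to the line, the copy ends up beside the first or the second half:
\[
\begin{array}{r|cccccccc}
\text{copy pinned on the left}&p&q&r&s\\
\text{doubled line}&p&p&q&q&r&r&s&s\\
\text{copy pinned on the right}&&&&&p&q&r&s
\end{array}
\]
Suppose the length is $2^m$, and write positions in binary. Position $\alpha a$ of the copy, where $a$ is a bit, meets the symbol from position $0\alpha$ in the first case and from $1\alpha$ in the second. So two doublings replace the leading bit of every address by a new trailing bit. Doing this $m$ times runs a finite automaton over all addresses at once, which is enough to permute and quantify the variables of a truth table. Generating and evaluating a circuit then each come down to iterating one formula.

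Section~\ref{sec:defs} gives definitions. Sections~\ref{sec:sync} and~\ref{sec:zoom} implement the picture above and contain all of the geometry. Section~\ref{sec:tables} evaluates formulas, and Section~\ref{sec:circuits} proves Theorem~\ref{thm:main}.

\subsection{Future work and open questions}

We spend $O(\log n)$ doublings, each of expected time $O(\log n)$, on a circuit layer. Can this be reduced while staying in a strip of constant height? The question in~\cite{CXW} of an upper bound on the power of polylogarithmic-time nubots is not addressed here.

\section{The nubot model and other definitions}\label{sec:defs}

We use the model as defined in~\cite{CXW}, where random agitation is omitted. The sites of the triangular grid are the pairs (column, row) in $\mathbb Z^2$. A site has six neighbours, at offsets $(\pm1,0)$, $(0,1)$, $(-1,1)$, $(0,-1)$ and $(1,-1)$. We call the last four \emph{above}, \emph{above-left}, \emph{below} and \emph{below-right}. A site holds at most one \emph{monomer}, which has a state from a finite set. Neighbouring monomers share a \emph{rigid} bond, a \emph{flexible} bond, or no bond.

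A \emph{rule} applies to two neighbouring sites, not both empty, according to their contents, bond and relative direction. It may change the states and the bond, and create or delete monomers. A \emph{movement rule} also turns the direction between two monomers $A,B$ to an adjacent direction, by translating one of them (either may be chosen) one unit. With it moves the smallest set of monomers, excluding the other, whose translation causes no collision, preserves all other rigid bonds exactly, and keeps all other flexibly bonded pairs adjacent. If there is no such set, the rule is \emph{blocked}. We identify configurations up to translation, and need just two consequences of this definition.
\begin{enumerate}
\item[(M1)] If the bond $AB$ lies on a cycle of rigid bonds, the movement is blocked.
\item[(M2)] Suppose that without the bond $AB$ there are exactly two rigidly connected components, one containing $A$ and the other $B$. If their prescribed relative translation causes no collision and keeps flexibly bonded pairs adjacent, then the rule applies and performs exactly that translation, whichever monomer is chosen.
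\end{enumerate}

Every applicable transition occurs at rate $1$, so if $r$ are applicable, the next occurs after expected time $1/r$. \emph{Space} is the size of a rectangle that can enclose each reachable configuration.

We describe rules in words. A monomer can record its bonds in its state, and a bounded group of monomers can carry out a fixed sequence of actions by passing a token.

\subsection{Nubots and decision problems}

An input $x=x_0\cdots x_{n-1}$ is a horizontal, rigidly bonded line of $n$ monomers in states $0$ and $1$. We take $n\ge1$, since no rule applies to an empty grid. A rule set \emph{decides} $L$ if every trajectory from $x$ ends with a single monomer, in state $\mathrm{accept}$ if $x\in L$ and $\mathrm{reject}$ otherwise, and this answer never changes once it has appeared.

\subsection{Boolean circuits}

A circuit family $(C_n)$ is \emph{logspace-uniform} if a deterministic Turing machine prints $C_n$ on input $1^n$ using workspace $O(\log n)$. The class $\AC^i$ consists of the languages decided by such families of polynomial size and depth $O(\log^i n)$, with AND, OR and NOT gates and constants. Restricting the fan-in to two gives $\NC^i$, and $\NC=\bigcup_i\NC^i$.

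Replacing gates by fixed gadgets, we may assume that every gate other than an input is a NAND. A NAND has value $1$ exactly when some predecessor has value $0$; one with no predecessors is the constant $0$.

\section{Synchronizing and doubling a line}\label{sec:sync}

Everything takes place in rows $-1$, $0$ and $1$. Row $0$ holds the \emph{line}, whose monomers we call \emph{cells}. Consecutive cells are rigidly bonded, and the first and last cells are flagged as such.

\subsection{Synchronization}

The computation is divided into \emph{phases}, in each of which every cell has a \emph{task}. A cell is \emph{at work} from entering a phase until finishing its task. It then obeys the following rules, which build a row of \emph{tabs}, shift it, and take it apart again.
\begin{enumerate}
\item[S1.] A finished cell grows a rigidly bonded tab below itself, once that site is empty.
\item[S2.] Adjacent tabs that are not marked \emph{old} form a rigid bond, called a \emph{link}. A tab is \emph{complete} when it has two links, or one if its cell is an end cell.
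\item[S3.] A cell other than the first, with a complete tab below it, makes their bond flexible.
\item[S4.] The first cell moves its complete tab from below to below-right, keeping the bond rigid. We call this movement the \emph{shift}.
\item[S5.] A cell whose tab is below-right makes their bond rigid and marks the tab old.
\item[S6.] Two linked old tabs unlink.
\item[S7.] A cell whose old tab has no links deletes it and enters the next phase.
\end{enumerate}
The tasks of a phase are \emph{admissible} if they satisfy three conditions.
\begin{enumerate}
\item[(a)] They keep the monomers other than tabs rigidly connected. They do not act on tabs, and disturb a bond between two cells only if both are at work.
\item[(b)] Their monomers in row $-1$ always lie below cells that are at work.
\item[(c)] They consist of a predetermined number of rule applications, $O(1)$ per cell. If a cell is at work and all cells within some fixed distance have entered the phase, then one of these applications is possible within that distance.
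\end{enumerate}

\begin{lem}[Synchronization]\label{lem:sync}
Suppose that all tasks are admissible and the line has between $2$ and $\ell$ cells. Then no cell enters a phase until all have finished the previous one. Each phase ends with a shift on every trajectory, within expected time $O(\log\ell)$ of the previous shift (or of the start).
\end{lem}

\begin{proof}
\textbf{Correctness.} A tab keeps its links until it is old, so tabs of different phases never link. A flexibly bonded tab is complete and does not belong to the first cell, so it has a link to its left. Following links leftwards from any tab therefore leads to a tab that is rigidly bonded to its cell. By (a), the cells of a run of linked tabs are rigidly bonded in a row. Hence the whole configuration is rigidly connected, and only a shift moves a tab relative to its cell.

Suppose the shift is applicable, and consider the maximal run of linked tabs that starts at the first cell. By (M1), no other tab in the run is rigidly bonded to its cell. So its rightmost tab is complete, and must belong to the last cell. Thus all cells have finished, and all but the first have applied S3. Conversely, once this has happened, the tabs are alone in row $-1$ by (b), and (M2) applies. The shift puts every tab below-right of its cell, where it stays until S7.

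\textbf{Time analysis.} Between shifts, each cell is responsible for $O(1)$ rule applications: S5--S7, its task, and S1--S3. (Charge the work of a new cell to its creator.) If a cell has any of these left, then some application is possible within distance $O(1)$ of it. Indeed, if a nearby cell has not entered the phase, one of S5--S7 applies there or at a neighbour. Failing that, if a nearby cell is at work, we use (c). Failing that too, one of S1--S3 applies at the cell or a neighbour.

So when $r\geq1$ applications remain, $\Omega(r)$ are possible, and the next takes expected time $O(1/r)$. Summing over $r\le O(\ell)$ and adding the shift gives $O(\log\ell)$.
\end{proof}

\subsection{Doubling}

A \emph{rod} is a rigidly bonded horizontal row of monomers in row $1$.

\begin{lem}[Doubling]\label{lem:double}
Suppose that some cells other than the last are marked, and that a rod is attached to the line by one rigid bond and no other bond. There are admissible tasks that insert a new cell to the right of each marked cell.
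\end{lem}

\begin{proof}
\textbf{Construction.} There is one \emph{job} for each pair $A,B$ of cells that are consecutive at the start of the phase. It begins with a rule that finds both cells in this phase and unlocked, and locks both. If the left cell $A$ is marked, the job performs the following insertion.
\begin{center}
\begin{minipage}{0.6\textwidth}
\begin{verbatim}
A-B   ->   A B   ->   A   B   ->   A-Z-B
           | |         \  |
           C-D          C-D
\end{verbatim}
\end{minipage}
\end{center}
It grows $C$ below $A$ and $D$ below $B$, forming the rigid path $A,C,D,B$, and breaks the bond $AB$. It moves $C$ from below $A$ to below-right of $A$. It then grows a new cell $Z$ in the gap, bonds it rigidly to $A$ and $B$, and deletes $D$ and $C$.

Whether or not $A$ is marked, the job ends by unlocking its cells and recording that it is done. A cell is finished when the jobs that involve it are done.

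\textbf{Correctness.} We check the movement. Divide rows $0$ and $-1$ into a right side, consisting of $C$ and everything in columns to the right of $A$, and a left side. Assign the rod to the side that holds it. The only bond between the two sides is $AC$, and each side is rigidly connected, with its tabs attached as in the proof of Lemma~\ref{lem:sync}. Moving the right side one column to the right causes no collision. So (M2) applies, whatever other jobs are doing.

Conditions (a) and (b) are immediate. For (c), a running job can wait only for the site below $A$ to be vacated by the old tab of $A$'s left neighbour. A job that has not begun waits only for its cells to enter the phase, or for an adjacent running job.
\end{proof}

\section{A machine that doubles its tape}\label{sec:zoom}

The following machine records all that we need of nubots.

\begin{definition}[Zoom machine]
A \emph{zoom machine} has a finite program, and a tape with squares indexed by $\mathbb Z$ over a finite alphabet. Initially squares $0,\dots,n-1$ hold $x$ and the rest are blank. Squares $0$ and $n-1$ carry permanent flags. Besides accepting and rejecting, there are three kinds of instruction.
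\begin{itemize}
\item $\update$: apply a fixed function to the symbol in every square.
\item $\ask$: branch on one bit of the symbol in square $n-1$.
\item $\zoom_b$, for $b\in\{0,1\}$: the instruction designates some non-blank symbols as \emph{marked}, and these must occupy an interval $[0,N)$ with $N\ge1$. For each $j\in[0,N)$ and $a\in\{0,1\}$,
\[
\text{square } 2j+a-bN \text{ receives the message } (\text{symbol in square } j,\ a).
\]
Every square then takes a new symbol, which is a fixed function of its old symbol and its message, if any.
\end{itemize}
A blank square stays blank unless it receives a message.
\end{definition}

\begin{lem}[Simulation of zoom machines]\label{lem:zoom}
For each zoom machine there is a finite set of nubot rules with the following property. If the machine halts on $x$ after $T\geq1$ instructions, always zooming on at most $W$ squares, then the nubots give the same answer in expected time $O(T\log\ell)$ and space $O(\ell)\times3$, where $\ell=n+1+TW$.
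\end{lem}

\begin{proof}
\textbf{Construction.} Between instructions, the line represents an interval of the tape that contains all non-blank squares and ends with a blank. Each cell stores its symbol, the current instruction, and the current phase of that instruction.

In an initial phase, each input monomer looks left and right, so that the two ends flag themselves, and the right end appends a blank last cell. An $\update$ is one phase of state changes. A $\zoom$ or an $\ask$ takes five phases. Its \emph{pin} is the first cell for $\zoom_0$, the last cell for $\zoom_1$, and the cell of square $n-1$ for $\ask$.
\begin{enumerate}
\item \emph{Copy.} Each cell grows above itself a rigidly bonded \emph{copy} of its symbol. Adjacent copies bond rigidly to form a rod. A cell other than the last finishes only when its copy is bonded to the next.
\item \emph{Release.} Each cell except the pin removes its bond to the rod (for $\zoom$) or makes it flexible (for $\ask$).
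\item \emph{Move.} For $\zoom$, apply Lemma~\ref{lem:double}. A marked cell with symbol $s$ keeps the message $(s,0)$ and gives $(s,1)$ to the cell it creates. For $\ask$, if the bit is $1$, the pin moves its copy from above to above-left. By (M2), this turns all the flexible bonds to the rod in the same way.
\item \emph{Read.} For $\zoom$, each cell bonds rigidly to the copy above it and reads it, or reads a blank if that site is empty. It computes its new symbol from the symbol read and its message. For $\ask$, each cell reads the bit from the direction of its bond to the rod, and makes that bond rigid.
\item \emph{Delete.} Each cell deletes the copy bonded to it, if any.
\end{enumerate}
When the next instruction is to accept or reject, rule S7 deletes each cell together with its tab, except that the first cell becomes the answer monomer.

\textbf{Correctness.} Apart from doubling, each task is a bounded sequence of actions that waits at most for a neighbour to grow its copy. The rod stays rigidly attached through the pin until phase~4 attaches each copy individually. So all tasks are admissible, and Lemma~\ref{lem:sync} keeps the phases in order.

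After an $\ask$, all cells know the same bit and take the same branch. During a $\zoom$, number the columns so that the rod stays fixed, with the copy of square $j$ in column $j$. The line gains $N$ cells. If it is pinned at its first cell, the two cells arising from a marked square $j$ end in columns $2j$ and $2j+1$. If it is pinned at its last cell, they end $N$ columns further left. In both cases the line extends below the whole rod, so the cell in column $p$ computes the new symbol of square $p$. The last cell has no message and reads a blank, so it stays blank.

\textbf{Time, space and states analysis.} There are $O(T)$ phases, and the line never has more than $\ell$ cells. Lemma~\ref{lem:sync} gives the time bound, and its analysis of S5--S7 covers the final deletion. All movements are horizontal, so three rows suffice. The set of states depends only on the machine.
\end{proof}

\section{Fast evaluation of formulas}\label{sec:tables}

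From here on we program zoom machines. We view the alphabet as a product of finitely many \emph{tracks}, all zero on a blank square. Instructions leave unmentioned tracks unchanged. Put $k=\max(1,\lceil\log_2n\rceil)$. A \emph{word} is a $k$-bit string, also read as a number.

\paragraph{Loops.} A \emph{ruler} is a track whose $1$s occupy an interval $[0,N)$. To double it, apply $\zoom_0$ to that interval and put a $1$ wherever a message arrives. To repeat a block of instructions $k$ times, start a ruler at $[0,1)$. After each execution of the block, double the ruler, and stop if it covers square $n-1$. Each loop has its own ruler, so loops can be nested.

\paragraph{Tables.} One ruler, of length $2^m$, is the \emph{window}. We address its squares by $m$-bit strings, most significant bit first. A \emph{table} is the content of a track within the window. There are two basic operations, in which $a$ denotes a bit and $\alpha$ a string.
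\begin{itemize}
\item \emph{Grow.} Double the window. In the new window, square $\alpha a$ learns $a$ and the old table entries at $\alpha$.
\item \emph{Turn.} Apply $\zoom_0$ and then $\zoom_1$ to the window, saving the received entries on spare tracks and ignoring messages that arrive outside the window. Square $\alpha a$ learns $a$ and the entries at both $0\alpha$ and $1\alpha$. Indeed, if $j$ has address $b\alpha$, then $2j+a-b2^m$ has address $\alpha a$.
\end{itemize}

\paragraph{Relations.} Fix a constant $c$. When $m=ck$, an address encodes a tuple $(z_1,\dots,z_c)$ of words by interleaving: first their first bits, then their second bits, and so on. A relation $R$ on $r\le c$ words is \emph{stored} if some table holds $R(z_1,\dots,z_r)$ at every address $(z_1,\dots,z_c)$. A relation on words, defined for all $k$, is \emph{regular} if a single finite automaton recognises it by reading its arguments in parallel from left to right.

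Let $X(z)$ mean that $z<n$ and $x_z=1$, and let $E(z)$ mean that $z=n-1$.

\begin{lem}[Storing the input]\label{lem:input}
In $O(k)$ instructions, a zoom machine can make a window of length $2^{ck}$ and store $X$ and $E$.
\end{lem}

\begin{proof}
A loop makes a window of length $2^k$. The input and a copy of the flag on square $n-1$ give tables with entries $X(z)$ and $E(z)$ at address $z$. Repeat the following $k$ times, for both tables. Turn, setting $F'(\alpha a)=F(a\alpha)$, where $F$ and $F'$ are the old and new tables. Then grow $c-1$ times, setting $F'(\alpha a)=F(\alpha)$. Each round moves the next bit of $z$ from the front of the address to the back, and follows it by $c-1$ bits on which the table does not depend. At the end, $z$ occupies the positions of $z_1$.
\end{proof}

\begin{lem}[Formula evaluation]\label{lem:formula}
Fix a formula in at most $c$ variables ranging over words, built from stored and regular relations by $\neg$, $\wedge$, $\vee$ and $\exists$. A zoom machine with a window of length $2^{ck}$ can store the relation it defines in $O(k)$ instructions.
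\end{lem}

\begin{proof}
We first show how to compute, from a Boolean table $F$, the table
\begin{equation}\label{eq:image}
F'(u)=\exists v\,\bigl(\rho(u,v)\wedge F(v)\bigr),
\end{equation}
where $\rho$ is a fixed regular relation between two $c$-tuples of words. Write the addresses in bits, as $u=u_1\cdots u_m$ and $v=v_1\cdots v_m$. By buffering $c$ pairs at a time, a deterministic finite automaton can recognise $\rho$ from the sequence $(u_1,v_1),\dots,(u_m,v_m)$. Let $q_0$ be its start state and $\delta$ its transition function.

We keep a table of sets of states. Let $S_0(v)$ be $\{q_0\}$ if $F(v)$ holds, and empty otherwise. Perform $m=ck$ turns, setting
\[
S_{t+1}(\alpha a)=\bigl\{\delta(q,(a,b)) : b\in\{0,1\},\ q\in S_t(b\alpha)\bigr\}.
\]
By induction, $S_t(v_{t+1}\cdots v_m\,u_1\cdots u_t)$ is the set of states reached on $(u_1,v_1),\dots,(u_t,v_t)$, over all choices of $v_1,\dots,v_t$ for which $F(v)$ holds. So $F'(u)$ holds exactly when $S_m(u)$ contains an accepting state.

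Now compute the table of each subformula in turn. Connectives are $\update$s within the window. The other three cases are instances of~\eqref{eq:image}.
\begin{itemize}
\item For a regular atom, take $F$ identically true, and let $\rho$ test the atom on $u$.
\item For a stored atom $R(z_{j_1},\dots,z_{j_r})$, let $F$ be the table of $R$, and let $\rho$ say that word $s$ of $v$ equals word $j_s$ of $u$ for each $s\le r$.
\item For $\exists z_j\,\varphi$, let $F$ be the table of $\varphi$, and let $\rho$ say that $u$ and $v$ agree except possibly in word $j$. \qedhere
\end{itemize}
\end{proof}

\section{Boolean circuit simulation}\label{sec:circuits}

In this section, a variable in a formula may stand for a tuple of words of fixed length. Only finitely many formulas occur, and we take $c$ large enough for all of them.

\subsection{Space-bounded Turing machines}

\begin{lem}\label{lem:space}
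Let $P$ be a relation on a fixed number of words that is decidable in deterministic space $O(k)$. For all sufficiently large $c$, a zoom machine with a window of length $2^{ck}$ can store $P$ in $O(k^2)$ instructions.
\end{lem}

\begin{proof}
By enlarging the tape alphabet, we may decide $P$ on a one-tape Turing machine that never leaves the $k$ squares on which its arguments $y$ are written in parallel, the end squares being marked. Write the state on the scanned square. A configuration is then a string of length $k$ over a fixed alphabet, and so is encoded by $d$ words for some constant $d$. Three relations can be checked letter by letter with bounded memory, and hence are regular:
\begin{itemize}
\item $\mathrm{Start}(y,u)$: $u$ is the initial configuration for $y$;
\item $\mathrm{Step}(u,v)$: $v$ equals $u$ or follows from $u$ in one step;
\item $\mathrm{Acc}(v)$: $v$ is an accepting configuration.
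\end{itemize}
Store $R:=\mathrm{Step}$, and repeat $dk$ times the assignment
\[
R(u,v):=\exists w\,\bigl(R(u,w)\wedge R(w,v)\bigr).
\]
There are at most $2^{dk}$ configurations, so $R$ is now the reachability relation. Finally, $P(y)$ is $\exists u\,\exists v\,(\mathrm{Start}(y,u)\wedge R(u,v)\wedge\mathrm{Acc}(v))$. We have used Lemma~\ref{lem:formula} $O(k)$ times.
\end{proof}

\subsection{Generating and simulating a circuit: proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $(C_n)$ be a logspace-uniform family of NAND circuits for $L$, of polynomial size and depth $O(\log^i n)$. We give a zoom machine for $L$. It begins by storing $X$ and $E$, using Lemma~\ref{lem:input}.

\textbf{Circuit generation.} For every word $z$, the circuit $C_{z+1}$ has $2^{O(k)}$ gates, so we can name its gates by tuples of words of a fixed length. Consider the relations
\begin{itemize}
\item $\mathrm{In}(z,j,g)$: $g$ is the input gate of $C_{z+1}$ for bit $j$;
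\item $\mathrm{Wire}(z,h,g)$: $h$ is a predecessor of $g$ in $C_{z+1}$;
\item $\mathrm{Out}(z,g)$: $g$ is the output gate of $C_{z+1}$.
\end{itemize}
Each is decidable in space $O(k)$: run the uniformity machine on $1^{z+1}$, keeping its input head position in a counter and recomputing symbols of its output as they are needed. Store all three, using Lemma~\ref{lem:space}.

\textbf{Circuit simulation.} Start with $V$ identically false, and iterate
\[
V(g):=\exists z\,\Bigl(E(z)\wedge\Bigl[\exists j\,\bigl(\mathrm{In}(z,j,g)\wedge X(j)\bigr)\ \vee\ \exists h\,\bigl(\mathrm{Wire}(z,h,g)\wedge\neg V(h)\bigr)\Bigr]\Bigr).
\]
The conjunct $E(z)$ selects the circuit $C_n$. The first disjunct gives each input gate its bit, and the second evaluates each NAND. By induction, after $t$ iterations $V$ is correct on every gate at which no path of $t$ wires ends. So $Dk^i$ iterations suffice for some constant $D$, and $i$ nested loops provide them. Then $x\in L$ exactly when
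\[
\exists z\,\exists g\,\bigl(E(z)\wedge\mathrm{Out}(z,g)\wedge V(g)\bigr).
\]
The table of this sentence has the same entry throughout the window, so one $\ask$ yields the answer.

\textbf{Time, space and states analysis.} The machine executes $T=O(k^2+k^{i+1})=O(\log^{i+1}n)$ instructions, and zooms on at most $W=2^{ck}\le(2n)^c$ squares. Hence $\ell=n^{O(1)}$ in Lemma~\ref{lem:zoom}. That lemma gives a single finite rule set that decides $L$ in expected time $O(\log^{i+2}n)$ and space $n^{O(1)}\times3$.
\end{proof}

\end{document}
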